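# On the Complexity of Dynamic Regret in Online Imitation Learning via Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The LOGGER framework of Li and Zhang performs online imitation learning over mixtures of $B$ base policies. It admits efficient static regret minimization, whereas a polynomial rate of dynamic regret is PPAD-hard. We determine how hard dynamic regret is. For an MDP with horizon $H$, $S$ states and $A$ actions, and a target per-round regret $\epsilon$, let
$$D=\min\Big\{\frac{\sqrt{HA}}{\epsilon},\ \frac{\ln S}{\epsilon^2}\Big\}.$$
We show that: (1) some mixture of only $\tilde O(D)$ base policies has instantaneous regret at most $\epsilon$, so time $\exp(\tilde O(D))$ suffices, which is quasi-polynomial for fixed $\epsilon$ at every horizon; (2) with no complexity assumption, $\exp(\Omega(\sqrt{HA\ln B}))$ episodes are necessary at constant $\epsilon$; (3) an on-policy algorithm matches this exponent up to a constant factor; (4) under the exponential-time PCP hypothesis for PPAD, the exponent $D$ cannot be replaced by $D^{1-\gamma}$ for any $\gamma>0$, throughout the range $A\le\min\{H,\ln S\}$.

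## 1 Introduction

The DAgger reduction [RGB11] turns interactive imitation learning (IL) into an online game. In each round the learner deploys a policy and is charged for its disagreement with the expert on the states that this policy visits. When the expert lies outside the benchmark class $\mathcal B$, the resulting guarantee depends on the notion of regret. Static regret compares the learner with one benchmark policy on all state distributions encountered. Dynamic regret allows a different benchmark policy on each distribution, and so gives a smaller approximation error.

Li and Zhang [LZ22] studied this game with classification losses. They showed that proper learners suffer linear regret, and proposed the LOGGER framework, whose policies draw a fresh base policy at every step. They gave efficient algorithms for static regret. They also proved that dynamic regret $\mathrm{poly}(S,A,B)\cdot N^{1-\gamma}$ over $N$ rounds is impossible in polynomial time, unless PPAD has randomized polynomial-time algorithms.

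That theorem leaves the cost of dynamic regret largely open. Its instances have horizon three, more actions than base policies, and inverse-polynomial accuracy, and they can be learned from polynomially many episodes. It does not say whether constant accuracy is hard, whether there is a statistical obstacle, or what role the horizon plays. Existing positive results do not settle these questions. Those for IL need strongly convex losses [CLGB20, LLTAG21]. Recent approximation schemes for polynomial variational inequalities are quasi-polynomial at constant degree [BCCF26], while the degree here can be $H-1$.

**Summary of results.** We first prove that sparse solutions always exist (Section 3). A mixture of $\tilde O(\sqrt{HA}/\epsilon)$ base policies suffices for any number of states, and one of $\tilde O(\ln S/\epsilon^2)$ suffices for any horizon. Hence the hardness theorem of [LZ22] cannot be extended to constant accuracy, unless PPAD has randomized quasi-polynomial algorithms.

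For large state spaces, their theorem can be strengthened in a different way (Section 4). Dynamic regret stays linear for $\exp(\Theta(\sqrt{HA\ln B}))$ episodes, even for a learner with unlimited computation. This holds already with two actions and plain action annotations.

Finally, we show that both terms of the exponent $D$ are necessary under a fine-grained hypothesis (Section 5). In particular, the best dynamic regret attainable in polynomial time is $N/\sqrt{\ln N}$, up to factors polylogarithmic in the instance size and $(\ln N)^{o(1)}$. Appendix A describes the sources of our techniques, and Appendices B–D contain the proofs.

## 2 Preliminaries

**MDPs and expert feedback.** We use the setting of [LZ22]. A layered episodic MDP has horizon $H$, $S\ge2$ states in total, $A\ge2$ actions, and costs in $[0,1]$. We write $J(\pi)$ for the expected total cost of $\pi$, and $d_\pi$ for its state distribution at a uniformly random step. The expert $\pi^E$ is deterministic, and its advantage function satisfies $|A^E|\le\mu$. An annotation of $s$ returns $\zeta_E(s,\cdot)$, where
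$$A^E(s,a)\le\zeta_E(s,a)\le\mu\, I(a\ne\pi^E(s)).$$

**Mixed policies.** The known class $\mathcal B$ contains $B\ge2$ deterministic policies. Each $u\in\Delta(\mathcal B)$ defines a policy $\pi_u(a|s)=\sum_hu[h]\,I(h(s)=a)$, and $\Pi_{\mathcal B}$ is the set of these policies. Define
$$\ell(s)=\big(\zeta_E(s,h(s))/\mu\big)_{h\in\mathcal B}\in[-1,1]^B,\qquad \theta(u)=\mathbb E_{s\sim d_{\pi_u}}\ell(s),$$
$$\mathrm{gap}(u)=\langle\theta(u),u\rangle-\min_h\theta(u)[h]\in[0,2].$$
We call $u$ *$\epsilon$-self-consistent* if $\mathrm{gap}(u)\le\epsilon$.

By coupling the base policies drawn at each step, the expectation of any $[-1,1]$-valued function of an episode is $H$-Lipschitz in $u$ for $\|\cdot\|_1$. Therefore
$$|\mathrm{gap}(u)-\mathrm{gap}(v)|\le3H\|u-v\|_1.\tag{1}$$

**Dynamic regret.** In round $i$ the learner chooses $u_i$, runs $K$ episodes, and requests annotations. Its dynamic regret, as defined in [LZ22], equals
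$$\mathrm{DReg}_N=\mu\sum_{i=1}^N\mathrm{gap}(u_i).$$
If $\mathbb E\,\mathrm{DReg}_N\le\epsilon\mu N$, then a uniformly random $u_i$ has expected gap at most $\epsilon$. Conversely, an $\epsilon$-self-consistent $u$ can be played forever. By the performance difference lemma, such a $u$ satisfies
$$J(\pi_u)-J(\pi^E)\le\mu H\Big(\min_{h\in\mathcal B}\Pr_{s\sim d_{\pi_u}}[h(s)\ne\pi^E(s)]+\epsilon\Big).$$

**Samples.** A *sample* $\omega$ consists of an episode $(s_1,a_1,\dots,s_H,a_H)$ and a uniformly random step, whose state $s(\omega)$ is annotated. Under $\pi_u$ it has probability
$$P_u(\omega)=\nu(\omega)w_u(\omega),\qquad w_u(\omega)=\prod_{t=1}^H\pi_u(a_t|s_t).$$
The factor $\nu$ is unknown but does not depend on the policy. The learner can compute $w_u(\omega)$ for every $u$.

An MDP step, an annotation and an evaluation $h(s)$ each take unit time. The notation $\tilde O$ hides factors polylogarithmic in $B,H,1/\epsilon$ and $1/\delta$.

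**Games.** Consider an $n$-player game with actions $\{0,1\}$ and costs $c_i\in[0,1]$. The *average regret* of a profile $x$ of independent mixed actions is
$$R(x)=\frac1n\sum_{i=1}^n\Big(c_i(x)-\min_{a}c_i(a,x_{-i})\Big).$$
If $R(x)\le\alpha\alpha'$, then all but an $\alpha'$ fraction of the players have regret at most $\alpha$. Such a profile is called an $(\alpha,\alpha')$-weak Nash equilibrium [BPR16].

## 3 Sparse self-consistent mixtures

### 3.1 How many loss vectors can the mixed class induce?

**Technical challenges.** The usual route to sparse equilibria is to sample $k$ members from an exact solution [LMM03]. This changes action probabilities by about $k^{-1/2}$. An MDP can detect such a change within $H$ steps unless $k$ is of order $H$, and it can then send the learner to entirely different states.

**Our approach.** We do not approximate a given solution. Instead we perturb the losses so that every exact solution of the perturbed problem is sparse. This requires only that the *range* of $\theta$ be small, which follows from the next two lemmas.

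**Lemma 1.** *For every integer $m\ge1$,*
$$\sum_{\omega_1,\dots,\omega_m}\ \sup_{u\in\Delta(\mathcal B)}\ \prod_{j=1}^mP_u(\omega_j)\le\exp\big(2\sqrt{mHA\ln B}\big).$$

**Lemma 2.** *Let $r\in(0,1]$ and $m=\lceil8\ln(4B)/r^2\rceil$. The set $\{\theta(u):u\in\Delta(\mathcal B)\}$ has an $r$-cover in $\|\cdot\|_\infty$ of size at most*
$$\mathcal N(r):=\min\big\{S^m,\ 2\exp(2\sqrt{mHA\ln B})\big\}.$$

The square root of $m$ in Lemma 1 is what turns the usual $1/\epsilon^2$ into $1/\epsilon$ below.

**Theorem 3.** *For every instance and every $\epsilon\in(0,1]$, there is an $\epsilon$-self-consistent mixture with support size at most*
$$k(\epsilon)=O\Big(\min\Big\{\frac{\sqrt{HA}\,\ln^2B}{\epsilon},\ \frac{\ln S\,\ln^3B}{\epsilon^2}\Big\}\Big).$$

The proof, in Appendix B, gives each base policy an independent exponential bonus. At an exact solution, all policies in the support tie for the best perturbed loss. For a fixed loss vector, a near-tie among $k+1$ policies has probability at most $2^{-k}$. A union bound over the cover excludes large ties everywhere in the range of $\theta$.

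### 3.2 SPARSE-SEARCH: an algorithm with running time $\exp(\tilde O(D))$

Let $k=\min\{k(\epsilon/4),B\}$ and $Q=\lceil12kH/\epsilon\rceil$. Let $U$ be the set of mixtures with at most $k$ nonzero weights, all multiples of $1/Q$. The mixture from Theorem 3 can be rounded into $U$ with $\ell_1$ error at most $k/Q$. By (1),
$$\min_{u\in U}\mathrm{gap}(u)\le\frac\epsilon2,\qquad \ln|U|\le k\ln(B(Q+1))=O\big(D\ln^3B\,\ln(BH/\epsilon)\big).\tag{2}$$

SPARSE-SEARCH plays each $u\in U$ for one round, drawing $K=\lceil128\ln(2B|U|/\delta)/\epsilon^2\rceil$ samples. It then commits to the mixture with the smallest empirical gap.

**Theorem 4.** *Let $\epsilon,\delta\in(0,1]$. With probability at least $1-\delta$, SPARSE-SEARCH commits to an $\epsilon$-self-consistent mixture, and $\mathrm{DReg}_N\le\mu(2|U|+\epsilon N)$ for all $N$. The time before it commits is*
$$\exp\big(O(D\ln^3B\,\ln(BH/\epsilon))\big)\cdot\ln(2/\delta).$$

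For fixed $\epsilon$, this is quasi-polynomial in $S,B,H$. For arbitrarily large $S$, it is at most $\exp(\tilde O(\sqrt{HA}/\epsilon))$.

## 4 Statistical limits of dynamic regret guarantees

### 4.1 Is computation the only obstacle?

Static regret becomes sublinear after polynomially many episodes, whatever the size of the state space. Dynamic regret does not.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $A\ge2$ and $CA\ln B\le H\le B/A$. For all $N,K$ and every learner that uses at most $K$ episodes per round, there is an instance with horizon $H$, $A$ actions, at most $B$ base policies and $\mu=1$ on which*
$$\mathbb E\,\mathrm{DReg}_N\ge c\cdot\min\Big\{N,\ \Big\lfloor e^{c\sqrt{HA\ln B}}/K\Big\rfloor\Big\}.$$
*In this instance $\zeta_E(s,a)=A^E(s,a)=I(a\ne\pi^E(s))$. The bound holds even if the learner knows the expert and collects its episodes with arbitrary history-dependent policies.*

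The construction uses the first half of an episode to read the learner's mixture through its actions. In $O(H)$ steps, it extracts one action for each of $\Theta(\sqrt{HA\ln B})$ players of a hidden game. The second half charges each base policy according to that game. A self-consistent mixture then encodes a weak Nash equilibrium, and each episode reveals few entries of the game. Rubinstein's query lower bound [Rub16] completes the argument.

### 4.2 ENVELOPE: an algorithm with a matching exponent

The next algorithm rolls out only the policies it is charged for. For $u\in U$ and $h\in\mathcal B$, define
$$f_{u,h}(\omega)=\tfrac12+\tfrac14\big(\langle\ell(s(\omega)),u\rangle-\ell(s(\omega))[h]\big)\in[0,1].$$

**Algorithm (ENVELOPE).** Set $K=\lceil1024\ln(2B|U|/\delta)/\epsilon^2\rceil$, $W_0\equiv0$ and $\hat G_0\equiv0$. For $i=1,2,\dots$:

1. Choose $u_i\in\arg\min_{u\in U}\max_h\hat G_{i-1}(u,h)$, and let $W_i=\max\{W_{i-1},w_{u_i}\}$.
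2. Draw samples $\omega_{i,1},\dots,\omega_{i,K}$ using $\pi_{u_i}$.
3. For all $u,h$, set
$$\hat G_i(u,h)=\hat G_{i-1}(u,h)+\frac1K\sum_{j=1}^K\Big(\frac{\min\{w_u,W_i\}-\min\{w_u,W_{i-1}\}}{w_{u_i}}\,f_{u,h}\Big)(\omega_{i,j}).$$

**Theorem 6.** *Let $\epsilon,\delta\in(0,1]$. ENVELOPE uses $K=\tilde O(\sqrt{HA}/\epsilon^3)$ episodes and annotations per round. With probability at least $1-\delta$, for all $N$,*
$$\mathrm{DReg}_N\le\mu\big(4e^{2\sqrt{HA\ln B}}+\epsilon N\big).$$

The algorithm evaluates each candidate only on the part of its trajectory distribution that earlier policies cover. If the chosen candidate turns out to be poor, the covered mass grows. Lemma 1 bounds the total growth.

## 5 Computational hardness of improving the exponent

The number of episodes used by ENVELOPE is polynomial in $1/\epsilon$, but the running times of both algorithms are exponential in $D$. We show that this is unavoidable under the following hypothesis. A *polymatrix game* is one in which each player's cost is a sum of two-player costs over its neighbors in a graph.

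**Hypothesis P.** *There is $\gamma_0>0$ such that, for every $\gamma>0$, no randomized algorithm running in time $2^{O(n^{1-\gamma})}$ finds, with probability $2/3$, a profile with $R(x)\le\gamma_0$ in every $n$-player, two-action polymatrix game of maximum degree three.*

This follows from the randomized version of the conjecture of Babichenko, Papadimitriou and Rubinstein [BPR16, Conjecture 2 and Theorem 2]. Given the quasilinear PCP reduction in the recent preprint [Ope26], it follows from the randomized exponential time hypothesis for PPAD alone. Our proof uses only Hypothesis P.

**Theorem 7.** *Assume Hypothesis P. There is a constant $C$ with the following property. Let $H,A,S,\epsilon$ be polynomial-time computable functions of $n$ that satisfy, for all large $n$,*
$$2\le A\le\min\{H,\ln S\},\quad H\ge C,\quad S\ge n^C,\quad\epsilon\le1/C,\quad D\ge Cn\ln n.$$
*Consider the instances with $2n$ base policies, horizon at most $H$, at most $A$ actions and at most $S$ states. For every $\gamma>0$, no algorithm running in time $2^{O(n^{1-\gamma})}$ finds an $\epsilon$-self-consistent mixture with probability $3/4$ on all of them. If $S=\mathrm{poly}(n)$, this holds even when the entire instance is given as input.*

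Here the MDP may have neither the time nor the memory to read the whole mixture. Our reduction takes a few majority votes over randomly signed base policies. The correlation between a policy's sign and its vote gives a weak measurement of its weight. This measurement is nonlinear, but two inequalities about it suffice to decode an equilibrium.

For explicitly given MDPs, we obtain the optimal rate in the format of the hardness theorem of [LZ22].

**Corollary 8.** *For $N\ge3$, there is a learner with running time $\mathrm{poly}(N,S,A,B)$ and*
$$\mathbb E\,\mathrm{DReg}_N=O\Big(\mu N\sqrt{\frac{\ln S\,\ln^3B\,\ln(BH\ln N)}{\ln N}}\Big).$$
*Under Hypothesis P, no learner with such a running time guarantees $\mu N\cdot\mathrm{polylog}(S,A,B)/(\ln N)^{1/2+\gamma}$ for any $\gamma>0$, even when $A=2$.*

**Discussion and comparison.** The table lists the cost of reaching per-round dynamic regret $\epsilon\mu$. The lower bounds hold in the ranges stated in Theorems 5 and 7.

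| Resource | Li and Zhang [LZ22] | Upper bound here | Lower bound here |
|---|---|---|---|
| Time | PPAD-hard at inverse-polynomial $\epsilon$ | $\exp(\tilde O(D))$ | $\exp(D^{1-\gamma})$, under Hypothesis P |
| Episodes | no bound | $e^{2\sqrt{HA\ln B}}\cdot\tilde O(\sqrt{HA}/\epsilon^4)$ | $e^{c\sqrt{HA\ln B}}$ at constant $\epsilon$, unconditional |

With two actions and polynomially many states, the time exponent is thus about $1/\epsilon$ at constant horizon. It grows as $\sqrt H/\epsilon$ and stops growing at about $1/\epsilon^2$.

As in [LZ22], the lower bounds concern learners whose outputs lie in $\Pi_{\mathcal B}$. They do not apply to methods such as Forward Training [RB10], which fit a separate policy at each step.

## 6 Conclusion

Dynamic regret in the LOGGER framework has two separate costs. The number of episodes is exponential in $\sqrt{HA\ln B}$ and polynomial in $1/\epsilon$. The running time is exponential in $\min\{\sqrt{HA}/\epsilon,\ln S/\epsilon^2\}$, up to lower-order factors in the exponent and subject to Hypothesis P. We have not determined the exact power of $\ln B$ in the time exponent, or the optimal exponent when $A>\min\{H,\ln S\}$.

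# Appendix

## A Additional related works

**Dynamic regret in IL.** Cheng et al. [CLGB20] connected dynamic regret with variational inequalities in an abstract model. Li and Zhang [LZ22] specialized this connection to mixed policies. Their later papers treat static regret without a separator set [LZ24] and the realizable case [LZ25]. We know of no earlier unconditional lower bound or horizon-uniform approximation scheme for dynamic regret over $\Pi_{\mathcal B}$.

**Techniques in the upper bounds.** Enumeration of sparse equilibria goes back to [LMM03]. Our use of perturbations to prevent ties draws on the isolation lemma [MVV87] and the memoryless argument of [KV05]. Bounding a dimension through a random perturbation and a cover also appears in mean dimension theory [LW00].

The sum in Lemma 1 is a Shtarkov sum [Sht87], which we bound by combining Maurey's sampling with the classical add-one estimator. Related quantities control importance sampling over deterministic policy classes [JLRSS23]. The potential argument for ENVELOPE is in the spirit of coverability [XFBJK23].

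**Techniques in the lower bounds.** The hard games are those of [Rub16] and [BPR16]. Golowich [Gol26] uses the latter conjecture for fine-grained lower bounds on approximate Nash equilibria. Letting one mixed strategy represent many players, with penalties that balance their weights, comes from [DGP09, CDT09]. Grouping players into blocks is used in [BPR16], and our reduction of the number of random seeds follows [New91]. Our contribution is the two procedures that read a mixture within the horizon and state budgets, together with their analysis.

## B Deferred materials from Section 3

**Proof of Lemma 1.** Let $T=mH$ and $M=\lfloor\sqrt{TA/\ln B}\rfloor$. For $\mathbf h=(h_1,\dots,h_M)\in\mathcal B^M$, define the policy
$$\sigma_{\mathbf h}(a|s)=\frac{1+|\{j:h_j(s)=a\}|}{M+A}.$$
If $X\sim\mathrm{Bin}(M,p)$ with $p>0$, then
$$\mathbb E\frac1{X+1}=\frac{1-(1-p)^{M+1}}{(M+1)p}.$$
Jensen's inequality therefore gives $\mathbb E\ln(X+1)\ge\ln((M+1)p)$.

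Fix $u$ and a sequence of $T$ state-action pairs with all $\pi_u(a_t|s_t)>0$. Drawing $h_1,\dots,h_M$ independently from $u$ yields
$$\mathbb E\sum_{t=1}^T\ln\frac{\sigma_{\mathbf h}(a_t|s_t)}{\pi_u(a_t|s_t)}\ge T\ln\frac{M+1}{M+A}\ge-\frac{TA}{M+1}.$$
Some $\mathbf h$ attains at least this expectation. Thus, for every sequence,
$$\sup_u\prod_{t=1}^T\pi_u(a_t|s_t)\le e^{TA/(M+1)}\sum_{\mathbf h\in\mathcal B^M}\prod_{t=1}^T\sigma_{\mathbf h}(a_t|s_t).$$
Multiply by $\prod_j\nu(\omega_j)$ and sum over $\omega_1,\dots,\omega_m$. Each $\sigma_{\mathbf h}$ is a policy, so its term sums to one. The total is at most $B^Me^{TA/(M+1)}\le e^{2\sqrt{TA\ln B}}$. ∎

**Proof of Lemma 2.** Take a maximal family $\theta(u_1),\dots,\theta(u_p)$ with pairwise distances greater than $r$. By maximality it is an $r$-cover.

For $m$ samples, let $\hat\theta=\frac1m\sum_j\ell(s(\omega_j))$. The events $E_i=\{\|\hat\theta-\theta(u_i)\|_\infty\le r/2\}$ are disjoint. By Hoeffding's inequality,
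$$P_{u_i}^{\otimes m}(E_i)\ge1-2Be^{-mr^2/8}\ge\tfrac12.$$
Each $E_i$ is nonempty and is determined by $m$ states, so $p\le S^m$. Also, Lemma 1 gives
$$p/2\le\sum_iP_{u_i}^{\otimes m}(E_i)\le\exp(2\sqrt{mHA\ln B}).\qquad∎$$

**Proof of Theorem 3.** Set
$$\lambda=\epsilon/\ln(4B),\qquad r=\lambda/4,\qquad k=k(\epsilon):=\lceil\log_2(4\mathcal N(r))\rceil.$$
In Lemma 2 we have $m=O(\ln^3B/\epsilon^2)$, so $k$ has the stated order. Let $g[h]$, $h\in\mathcal B$, be independent exponential variables with mean $\lambda$. Then $\Pr(\max_hg[h]>\epsilon)\le1/4$.

Fix a point $z$ of the cover and put $X_h=g[h]-z[h]$. Call $z$ *crowded* if at least $k+1$ of the $X_h$ are within $2r$ of their maximum. We claim that
$$\Pr(z\text{ is crowded})\le2^{-k}.$$
This is trivial if $k\ge B$. Otherwise, condition on the set $I$ of indices of the $k$ largest values and on all $X_h$ with $h\notin I$. Let $x$ be the largest of the latter.

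Under this conditioning, the variables $X_h$, $h\in I$, are independent, and each is conditioned only to exceed $x$. By memorylessness, $X_h$ is distributed as $\max\{x,-z[h]\}$ plus an exponential variable with mean $\lambda$. So it is at most $x+2r$ with probability at most $1-e^{-1/2}<1/2$. Crowding requires this for all $h\in I$, which proves the claim.

By a union bound, there is a $g\in[0,\epsilon]^B$ for which no cover point is crowded. Fix it. By Brouwer's theorem, the continuous map
$$u\mapsto\mathrm{Proj}_{\Delta(\mathcal B)}\big(u+g-\theta(u)\big)$$
has a fixed point $u$. The optimality condition for Euclidean projection says that every $h$ in the support of $u$ maximizes $g[h]-\theta(u)[h]$.

For such an $h$ and any $h'$, we have $\theta(u)[h]-\theta(u)[h']\le g[h]-g[h']\le\epsilon$. Hence $\mathrm{gap}(u)\le\epsilon$.

Now take a cover point $z$ within $r$ of $\theta(u)$. For every $h$ in the support, $g[h]-z[h]$ is within $2r$ of the largest coordinate of $g-z$. Since $z$ is not crowded, the support has size at most $k$. ∎

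**Proof of Theorem 4.** By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every empirical loss vector is within $\epsilon/8$ of its mean in $\|\cdot\|_\infty$. Every empirical gap is then within $\epsilon/4$ of the true gap. By (2), the selected mixture has gap at most $\epsilon$.

Each of the first $|U|$ rounds contributes at most $2\mu$ to the regret. The search takes time $|U|K\cdot\mathrm{poly}(B,H,1/\epsilon)$, and (2) gives the stated bound. ∎

## C Deferred materials from Section 4

### C.1 A common template for the hard instances

The actions are $0,\dots,A-1$. The expert always plays $0$, and action $a$ costs $I(a\ne0)$. The expert's value function is zero, so $A^E(s,a)=I(a\ne0)$. Thus $\mu=1$, and advantage feedback coincides with action feedback.

The base policies are divided into $m$ *groups*. The groups are divided into $F=\lceil m/(A-1)\rceil$ *blocks* of at most $A-1$ groups each. Groups in the same block receive distinct nonzero actions as labels. An episode has two phases, and the state stores the step number and all information needed later.

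**Reading phase.** This phase lasts $T=\lfloor H/2\rfloor$ steps. Each step is either *idle*, in which case all base policies play $0$, or a *probe*. A probe specifies a block, a function $\phi$ from $\mathcal B$ to a two-element set, and a fresh uniform element $v$ of that set. Policy $h$ plays its group's label if its group is in the block and $\phi(h)=v$. Otherwise it plays $0$.

If the learner plays the label of a group in the probed block, that group is *hit with value $v$*. Under $\pi_u$, a group $j$ in the block is hit with a given value $v$ with probability
$$\tfrac12\,u\big(\{h\in\text{group }j:\phi(h)=v\}\big).\tag{3}$$

At a probe, each policy in the block has expected loss $1/2$, and all others have loss $0$. In both constructions, all blocks are probed equally often in expectation. So this phase adds the same constant to every coordinate of $\theta(u)$.

**Charging phase.** The MDP draws a vector $\chi\in\{0,1\}^{\mathcal B}$ from a distribution that depends on the hits. For the remaining $H-T$ steps, policy $h$ plays $\chi[h]$. With $\Theta(u)=\mathbb E_{\pi_u}\chi$, we obtain
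$$\langle\Theta(u),u\rangle-\min_h\Theta(u)[h]=\frac H{H-T}\,\mathrm{gap}(u)\le2\,\mathrm{gap}(u).\tag{4}$$

### C.2 Proof of Theorem 5

We use the following consequence of [Rub16, Corollary 1.9], which is stated there for weak Nash equilibria.

**Fact 9.** *There are constants $\gamma_0\in(0,1)$ and $c_0>0$ such that the following holds for all large $n$. Suppose a randomized algorithm finds, with probability $2/3$, a profile with $R(x)\le\gamma_0$ in every $n$-player two-action game. Then in the worst case it makes at least $2^{c_0n}$ queries to the costs of pure profiles.*

Set $\epsilon_1=\gamma_0/4000$ and $\rho=\lceil10\ln(2/\gamma_0)\rceil$.

**Construction.** Take a game with $n=mb$ players, indexed by $(j,l)\in[m]\times[b]$. The base policies are the pairs $(j,y)\in[m]\times\{0,1\}^b$, and $(j,y)$ belongs to group $j$. Put $\Lambda=2\rho mbF$. We will choose $m$ and $b$ so that
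$$T\ge\Lambda/\epsilon_1.\tag{5}$$

The reading phase makes $\min\{X,T\}$ probes, where $X\sim\mathrm{Poisson}(\Lambda)$, and is idle afterwards. Each probe uses an independent uniform block, an independent uniform $l\in[b]$, and the function $\phi(j,y)=y_l$. A hit of group $j$ at such a probe is assigned to player $(j,l)$.

Let $z_{j,l}$ be the value of the first hit assigned to $(j,l)$, or $0$ if there is none. Let $Z_j$ be the number of hits assigned to $(j,1)$. Given the hits, the coordinates of $\chi$ are independent, and $\chi[(j,y)]$ has mean
$$\frac12\Big(1-(1-1/\rho)^{Z_j}+\frac1{25b}\sum_{l=1}^bc_{j,l}\big(y_l,z_{-(j,l)}\big)\Big).$$

Let the states record the full history and $\chi$. Then the state space, the base policies and the expert do not depend on the game. An episode of any policy can be simulated with $2n$ queries.

**The induced losses.** Fix $u$. Let $\kappa_j=m\cdot u(\text{group }j)$, and let $x_{j,l}$ be the probability under $u$ that $y_l=1$, conditional on group $j$. Set $x_{j,l}=0$ if $\kappa_j=0$.

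First suppose that all $X$ probes are made. By (3) and Poisson thinning, the hit sequences of different players are independent. Player $(j,l)$ receives $\mathrm{Poisson}(\rho\kappa_j)$ hits, with independent $\mathrm{Bernoulli}(x_{j,l})$ values. Therefore $z$ has a product distribution with means
$$\tilde x_{j,l}=(1-e^{-\rho\kappa_j})\,x_{j,l},$$
and $\mathbb E(1-1/\rho)^{Z_j}=e^{-\kappa_j}$. In this untruncated process, $\mathbb E\chi=\Psi/2$, where
$$\Psi[(j,y)]=1-e^{-\kappa_j}+\frac1{25b}\sum_{l=1}^bc_{j,l}\big(y_l,\tilde x_{-(j,l)}\big).$$
By (5) and Markov's inequality, $\Pr(X>T)\le\epsilon_1$. Hence $\|\Theta(u)-\Psi/2\|_\infty\le\epsilon_1$.

**Decoding.** Suppose $\mathrm{gap}(u)\le\epsilon_1$. By (4),
$$\Delta:=\langle\Psi,u\rangle-\min_h\Psi[h]\le8\epsilon_1.$$
Groups with $\kappa_j\ge1/2$ carry at least half of the mass of $u$, so $\langle\Psi,u\rangle\ge\frac12(1-e^{-1/2})>0.19$. For every $j$ we also have $\min_h\Psi[h]\le\kappa_j+0.04$. Since $8\epsilon_1<0.05$, it follows that $\kappa_j\ge1/10$ for all $j$.

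Comparing each base policy with the best one in its own group now gives
$$\Delta\ge\frac1{250n}\sum_{i\in[m]\times[b]}\Big(c_i(x_i,\tilde x_{-i})-\min_ac_i(a,\tilde x_{-i})\Big).$$
Moreover, $|x_i-\tilde x_i|\le e^{-\rho/10}\le\gamma_0/2$. Thus
$$R(\tilde x)\le2000\epsilon_1+\gamma_0/2=\gamma_0.$$
The profile $\tilde x$ is computed from $u$ without any queries.

**Parameters.** Take $b=\lfloor\frac12\log_2B\rfloor$ and $m=\lfloor\alpha\sqrt{HA/b}\rfloor$, where $\alpha=\epsilon_1/(18\rho)$. Since $F\le2m/A+1$ and $Ab\le H$,
$$mbF\le2\alpha^2H+\alpha\sqrt{HAb}\le3\alpha H.$$
This gives $\Lambda/\epsilon_1\le H/3\le T$, which is (5). The number of base policies is $m2^b\le\sqrt{HA}\sqrt B\le B$. For a large enough constant $C$, we have $m\ge1$, the number $n$ is large enough for Fact 9, and $n=\Omega(\sqrt{HA\ln B})$.

Let $N'$ be the minimum in the theorem. We may assume $N'\ge1$. For small enough $c$, we have $2nN'K<2^{c_0n}$.

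Suppose the first $N'$ rounds had expected regret at most $\epsilon_1N'/3$ for every game. Then a uniformly random one of $u_1,\dots,u_{N'}$ would have gap at most $\epsilon_1$ with probability at least $2/3$. Simulating those rounds and decoding would contradict Fact 9. So some game gives expected regret greater than $\epsilon_1N'/3$. Later rounds cannot reduce it, because gaps are nonnegative. ∎

### C.3 Proof of Theorem 6

The bound on $K$ follows from (2). Define
$$G_i(u,h)=\sum_\omega\nu(\omega)\min\{w_u(\omega),W_i(\omega)\}f_{u,h}(\omega),\qquad\Gamma_i=\sum_\omega\nu(\omega)W_i(\omega).$$

**Estimation.** Fix $u$ and $h$. We have
$$0\le\min\{w_u,W_i\}-\min\{w_u,W_{i-1}\}\le W_i-W_{i-1}\le w_{u_i}.$$
So every summand in step 3 lies in $[0,1]$, and its numerator vanishes wherever $w_{u_i}$ does. Given the past, its mean is $G_i(u,h)-G_{i-1}(u,h)$, and its variance is at most its mean. By telescoping, the conditional variances over all rounds sum to at most $K$.

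Freedman's inequality [Fre75] states that a martingale with increments at most $1$ and total conditional variance at most $V$ ever reaches $a>0$ with probability at most $\exp(-a^2/(2(a+V)))$. Apply it to both signs with $V=K$ and $a=K\epsilon/16$, and take a union bound. With probability at least $1-\delta$,
$$|\hat G_i(u,h)-G_i(u,h)|\le\epsilon/16\qquad\text{for all }i\ge0,\ u\in U,\ h\in\mathcal B.\tag{6}$$

**Regret.** Let
$$G(u)=\max_h\mathbb E_{P_u}f_{u,h}=\tfrac12+\tfrac14\mathrm{gap}(u).$$
Since $f_{u,h}\ge0$, we have $\max_hG_i(u,h)\le G(u)$. By (2), some $u^\circ\in U$ has gap at most $\epsilon/2$.

Note that $w_{u_i}-\min\{w_{u_i},W_{i-1}\}=W_i-W_{i-1}$. Using this identity, then (6) and the choice of $u_i$,
$$G(u_i)\le\max_hG_{i-1}(u_i,h)+\Gamma_i-\Gamma_{i-1}\le G(u^\circ)+\frac\epsilon8+\Gamma_i-\Gamma_{i-1}.$$
Therefore $\mathrm{gap}(u_i)\le\epsilon+4(\Gamma_i-\Gamma_{i-1})$. Sum over $i$, and use $\Gamma_N\le e^{2\sqrt{HA\ln B}}$ from Lemma 1. ∎

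## D Deferred materials from Section 5

Adding dummy players changes $\gamma_0$ by at most a factor of two, so we may assume that $n\ge2$ is a power of two. We also assume $\gamma_0\le1$.

Represent a mixed profile by a vector $x$ indexed by $[n]\times\{0,1\}$. After normalization, player $i$ pays $(\mathsf Cx)[(i,a)]$ for action $a$. The entries of $\mathsf C$ lie in $[0,1/3]$ and vanish unless the two players are adjacent. We write $i'\sim i$ for adjacency.

**Proposition 10.** *There are constants $c_2,C_2>0$, depending only on $\gamma_0$, with the following property. Let $m$ be a power of two, let $q$ be odd with $mq\le2n$, and let $A\ge2$. From $\mathsf C$ one can construct, in randomized polynomial time, a polynomial-time simulator for an instance with*

- *$2n$ base policies and $\min\{A,m+1\}$ actions;*
- *horizon $32mq\lceil m/(A-1)\rceil$;*
- *at most $n^{C_2m}$ states.*

*With probability at least $0.99$, every $u$ with $\mathrm{gap}(u)\le c_2m\sqrt q/n$ can be converted in polynomial time into a profile with $R(x)\le\gamma_0$.*

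Sections D.1–D.3 prove this proposition. Throughout, set
$$\sigma=\frac{8m\sqrt q}{n},\qquad\eta=\frac{\gamma_0}{12},\qquad\beta'=\frac{\eta\gamma_0}4,\qquad\beta=\frac{\beta'}{40\cdot4000^2},\qquad c_2=8\beta.$$

### D.1 Measuring a mixture by majority votes

Use the template of Appendix C.1 with $\mathcal B=[n]\times\{0,1\}$, divided arbitrarily into $m$ groups of size $L=2n/m\ge q$. At the start of an episode, the MDP draws a seed $r\in\{-1,1\}^{\mathcal B}$. It then probes each block $16mq$ times with $\phi=r$.

Let $V_j$ be the majority of the first $q$ hit values of group $j$, or $0$ if there are fewer than $q$ hits. For $h$ in group $j$, put $Y[h]=r[h]V_j$. Define $y(u,r)=\mathbb E_{\pi_u}[Y\mid r]$, and let $\bar y(u)$ be its average over a uniform seed.

**Lemma 11.** *For every $u$ and $h$,*
$$0\le\bar y(u)[h]\le\sigma n\,u[h],\qquad\langle u,\bar y(u)\rangle\ge\sigma/3200.$$

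*Proof.* Let $p_j$ be the mass of group $j$. If $p_j=0$, then $V_j=0$, so we may ignore such groups.

By (3), the number of hits of group $j$ is binomial with mean $8mqp_j$, whatever the seed. Let $\tau_j$ be the probability of at least $q$ hits. Markov's inequality gives $\tau_j\le8mp_j$. If $p_j\ge1/(2m)$, the mean is at least $4q$, and Chebyshev's inequality gives $\tau_j\ge1/2$.

Given the seed and the hit times, the hit values are independent signs with mean
$$Z_j=\sum_{h\in\text{group }j}r[h]u[h]/p_j.$$
Let $\psi(z)$ be the expected majority of $q$ independent signs with mean $z$. This function is odd, and differentiating the binomial tail gives
$$\psi'(z)=b_q(1-z^2)^{(q-1)/2},\qquad b_q=q\,2^{1-q}\binom{q-1}{(q-1)/2}\in[\sqrt q/2,\sqrt q].$$
For $h$ in group $j$, we have
$$y(u,r)[h]=\tau_j\,r[h]\,\psi(Z_j).\tag{7}$$

Put $a=u[h]/p_j$ and $Z'=Z_j-ar[h]$. Averaging (7) over $r[h]$ gives
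$$\frac{\tau_j}2\big(\psi(Z'+a)-\psi(Z'-a)\big)\in[0,\tau_j\sqrt q\,a].$$
Since $\tau_j\sqrt q\,a\le8m\sqrt q\,u[h]$, the first claim follows.

For the second claim, (7) gives $\langle u,\bar y(u)\rangle=\sum_j\tau_jp_j\,\mathbb E[Z_j\psi(Z_j)]$. Cauchy–Schwarz gives $\mathbb EZ_j^2\ge1/L$, and expanding the fourth moment gives $\mathbb EZ_j^4\le3(\mathbb EZ_j^2)^2$. By the Paley–Zygmund inequality, $|Z_j|\ge z_0:=1/(2\sqrt L)$ with probability at least $3/16$. Since $q\le L$,
$$\psi(z_0)\ge b_qz_0\Big(1-\frac q{8L}\Big)\ge\frac7{16}\sqrt q\,z_0.$$
The function $z\psi(z)$ is nonnegative and increasing in $|z|$, so
$$\mathbb E[Z_j\psi(Z_j)]\ge\frac3{16}\cdot\frac7{16}\cdot\frac{\sqrt q}{4L}\ge\frac{\sqrt q}{50L}.$$
Groups with $p_j\ge1/(2m)$ have total mass at least $1/2$. Hence $\langle u,\bar y(u)\rangle\ge\sqrt q/(200L)=\sigma/3200$. ∎

### D.2 Completing the MDP

**Few seeds suffice.** Storing a uniform seed would require too many states. Instead, the reduction draws a list of $O(n^4)$ independent uniform seeds, and the MDP chooses uniformly from this list. Let $y(u)$ be the average of $y(u,r)$ over the list.

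Each $y(\cdot,r)$ is $H$-Lipschitz from $\ell_1$ to $\ell_\infty$. Here $H=O(n^2)$ and $\sigma\ge8/n$, so the simplex has an $\ell_1$-net of radius $\beta\sigma/(4H)$ and size $e^{O(n\ln n)}$. Apply Hoeffding's inequality with accuracy $\beta\sigma/2$ to every coordinate at every net point. With probability at least $0.99$,
$$\sup_u\|y(u)-\bar y(u)\|_\infty\le\beta\sigma.\tag{8}$$
We assume (8) from now on.

**The charging phase.** Define the matrix $\mathsf M$ by
$$(\mathsf Mv)[(i,a)]=v[(i,0)]+v[(i,1)]+\eta\,(\mathsf Cv)[(i,a)].$$
Its entries are nonnegative, and its row sums are at most $4$. Thus $\frac12+\frac18(\mathsf MY)[h]\in[0,1]$.

Let $Q'=\lceil1/(\beta\sigma)\rceil$. The MDP draws $\vartheta$ uniformly from $\{1/Q',2/Q',\dots,1\}$ and sets
$$\chi[h]=I\big(\vartheta\le\tfrac12+\tfrac18(\mathsf MY)[h]\big).$$
Consequently,
$$\big\|\Theta(u)-\tfrac12\mathbf 1-\tfrac18\mathsf My(u)\big\|_\infty\le\beta\sigma.\tag{9}$$

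A state stores the step, the index of the seed, the current probe value and $\vartheta$. For each group, it also stores the number and the sum of the hit values recorded so far, up to $q$ hits. This gives at most $n^{C_2m}$ states. Transitions and base policies can be evaluated in polynomial time, and the full table can be written in time polynomial in $n$ and the number of states.

### D.3 Decoding an equilibrium

Suppose $\mathrm{gap}(u)\le\beta\sigma=c_2m\sqrt q/n$. Compute $y(u)$ using (7), and let $\xi[h]$ be the projection of $y(u)[h]/\sigma$ onto $[0,nu[h]]$. By Lemma 11, this interval contains $\bar y(u)[h]/\sigma$. So by (8), $\sigma\xi$ is within $\beta\sigma$ of both $y(u)$ and $\bar y(u)$ in $\|\cdot\|_\infty$. Lemma 11 and (9) then give
$$\langle u,\xi\rangle\ge\frac1{3200}-\beta,\qquad\Big\|\Theta(u)-\tfrac12\mathbf 1-\tfrac\sigma8\mathsf M\xi\Big\|_\infty\le\tfrac32\beta\sigma.$$

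Let $\lambda=\min_h(\mathsf M\xi)[h]$. By (4), $\langle\mathsf M\xi,u\rangle-\lambda\le40\beta$. Since $\mathsf M\xi\ge\xi$ coordinatewise,
$$\lambda\ge\frac1{3200}-41\beta\ge\frac1{4000}.$$
Put $v=\xi/\lambda$. Using $0\le\xi\le nu$, we obtain
$$\mathsf Mv\ge\mathbf 1,\qquad\frac1n\sum_hv[h]\big((\mathsf Mv)[h]-1\big)\le\frac{40\beta}{\lambda^2}\le\beta'.\tag{10}$$

**The vector $v$ is close to a profile.** Let $X_i=v[(i,0)]+v[(i,1)]$, and write $\mathrm{avg}$ for the average over players. We have $(\mathsf Mv)[(i,a)]-1\ge(X_i-1)_+$. By (10),
$$\mathrm{avg}\,(X_i-1)_+\le\mathrm{avg}\,X_i(X_i-1)_+\le\beta'.$$
In particular, $\mathrm{avg}\,X_i\le2$. The first part of (10) also gives $(1-X_i)_+\le\frac\eta3\sum_{i'\sim i}X_{i'}$. Since degrees are at most three,
$$\mathrm{avg}\,|X_i-1|\le\beta'+2\eta.\tag{11}$$

Define $x[(i,a)]=v[(i,a)]/X_i$, using any distribution when $X_i=0$. The $\ell_1$ distance between $x$ and $v$ on player $i$ is $|X_i-1|$. Therefore
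$$e_i:=\max_a\big|(\mathsf C(x-v))[(i,a)]\big|\le\frac13\sum_{i'\sim i}|X_{i'}-1|,\qquad\mathrm{avg}\,e_i\le\beta'+2\eta.\tag{12}$$

**The profile has small regret.** Let
$$R_i=\sum_ax[(i,a)]\,(\mathsf Cv)[(i,a)]-\min_a(\mathsf Cv)[(i,a)].$$
Since $\mathsf Mv\ge\mathbf 1$,
$$\eta X_iR_i=\sum_av[(i,a)]\Big((\mathsf Mv)[(i,a)]-\min_{a'}(\mathsf Mv)[(i,a')]\Big)\le\sum_av[(i,a)]\big((\mathsf Mv)[(i,a)]-1\big).$$
By (10), $\mathrm{avg}\,X_iR_i\le\beta'/\eta$. The regret of player $i$ at $x$ is at most
$$\min\{1,R_i+2e_i\}\le X_iR_i+|X_i-1|+2e_i.$$
Averaging, and using (11) and (12), gives
$$R(x)\le\beta'/\eta+3(\beta'+2\eta)\le\gamma_0.$$
This proves Proposition 10. ∎

### D.4 Proofs of Theorem 7 and Corollary 8

**Proof of Theorem 7.** Let $t=\epsilon n/c_2$. We choose $m$ and $q$ so that $m\sqrt q\ge t$ and the instance of Proposition 10 fits the given bounds. If $t\le1$, then $m=q=1$ works for $C\ge\max\{32,C_2\}$.

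Otherwise, let $m$ be the largest power of two not exceeding $\min\{t,\ln S/(C_2\ln n)\}$. Let $q$ be the smallest odd integer that is at least $(t/m)^2$. The state bound then holds, and
$$m^2q\le3t^2,\qquad mq\le\frac{3t^2}m\le6t+\frac{6C_2t^2\ln n}{\ln S}.$$
The assumptions on $\epsilon$ and $D$ give
$$t\le\frac n{c_2C},\qquad t^2\le\frac{n\ln S}{c_2^2C\ln n},\qquad t\le\frac{\sqrt{HA}}{c_2C\ln n}.$$
The first two inequalities imply $mq=O(n/C)$. The third, together with $A\le\min\{H,\ln S\}$, implies $mq=O(H/C)$ and $m^2q/A=O(H/C)$. The constants hidden here do not depend on $C$. For large $C$, we thus have $mq\le2n$, and the horizon is at most $32mq(2m/A+1)\le H$.

Run the supposed algorithm on the simulator and decode its output. This takes time $2^{O(n^{1-\gamma})}$, where we may assume $\gamma<1$. It succeeds with probability at least $0.99\cdot\frac34>\frac23$, contradicting Hypothesis P. If $S=\mathrm{poly}(n)$, the reduction can supply the full table. ∎

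**Proof of Corollary 8.** For the upper bound, run SPARSE-SEARCH with $\delta=1/N$ and
$$\epsilon^2=C'\ln S\,\ln^3B\,\ln(BH\ln N)/\ln N,$$
where $C'$ is a large constant. If $\epsilon>1$, any mixture satisfies the claim. Otherwise (2) gives $|U|\le\sqrt N$, and Theorem 4 bounds the expected regret by $\mu(2\sqrt N+\epsilon N+2)=O(\mu\epsilon N)$. The running time is polynomial, since $H\le S$ and $1/\epsilon^2\le\ln N$.

For the lower bound, apply Theorem 7 with $A=2$, $H=n^3$, $S=\lceil n^C\rceil$ and $\epsilon=1/\lceil\sqrt n\rceil$. A learner with the stated guarantee would have expected average gap at most $\epsilon/4$ for some $N$ with
$$\ln N=n^{1/(1+2\gamma)}\,\mathrm{polylog}(n).$$
A uniformly random one of its mixtures would then be $\epsilon$-self-consistent with probability at least $3/4$. Its running time would be $2^{O(n^{1-\gamma'})}$ for some $\gamma'>0$, which Theorem 7 excludes. ∎
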